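# How Many Canonical Models Does a Heterogeneous Population Need? A Sharp Threshold for Personalization by Mixing Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population Personalized Federated Learning (PPFL) serves each client with a convex combination of $K$ shared canonical models, formed either from their predictions or from their parameters. We determine how large $K$ must be when clients follow a binary mixed-effects model in dimension $d$. For mixing parameters, $d+1$ models suffice. For mixing predictions, there is a sharp threshold at $K=e^{R_*d}$, even when the canonical models are arbitrary functions. The exponent $R_*$ is the unbiased rate-distortion function of the random effect, evaluated at the longest time for which the inverse link can be run backward under the heat equation without leaving $[0,1]$. With Gaussian random effects of total variance $s^2$, spread equally over the coordinates, the probit link needs $(1+s^2)^{d/2+o(d)}$ models, whereas no exponential number gives vanishing error for the logit link. In this case we also find the limiting error at every exponential rate. Finally, for all $d$ and $K$, we determine the gain from personalization up to constants, and show that the two architectures separate at $K\asymp\sqrt d$.

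## 1 Introduction

Federated learning trains models on data that remain with their owners (McMahan et al., 2017). When the owners differ, a common remedy is to share a dictionary of models and let each client choose its own combination. The size of the dictionary governs both the communication cost and the range of clients that can be served.

The PPFL framework of Di et al. (2023) has $K$ *canonical models* and gives each client a *membership vector* $c$ in the simplex $\Delta^K$. For a generalized linear model (GLM) with inverse link $\mu$, their Eqs. (7) and (8) offer two predictions:
$$
\text{PPFL1:}\quad \hat y=\sum_{k=1}^K c_k\,\mu(x^\top\theta_k),
\qquad\qquad
\text{PPFL2:}\quad \hat y=\mu\Big(\sum_{k=1}^K c_k\,x^\top\theta_k\Big).
$$
They relate the framework to the generalized linear mixed model (GLMM), compare the two architectures experimentally, and leave the choice of $K$ to empirical exploration.

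This suggests a basic question. *If the population really follows a GLMM, how many canonical models does each architecture need?* For PPFL2, a large simplex with $d+1$ vertices contains nearly every client. For PPFL1 the question is much less obvious, and its answer distinguishes two links that are usually treated as interchangeable.

### 1.1 Related Work

Three lines of work bear on the question.

**Personalization with shared models.** Clustered FL assigns one of $K$ models to each client (Ghosh et al., 2020), and Guo et al. (2026) study the approximation error of such a selection. FedEM (Marfoq et al., 2021) mixes the predictions of $K$ full models, under the assumption that clients are mixtures of $K$ sources. We instead fix the population and ask for $K$. Our lower bounds allow arbitrary canonical models, so they apply to all of these methods.

**Approximation by dictionaries.** Lower bounds for linear spans (e.g., Kamath et al., 2020) apply to PPFL1, but at fixed accuracy they can only be polynomial in $d$ here (Remark 2.1). With the simplex constraint, $K$ is a form of approximate nonnegative rank. Exponential lower bounds for related problems come from common information (Braun and Pokutta, 2013), one-way communication (Woodruff, 2004), and polytopes inscribed in a ball (Bárány and Füredi, 1988). To our knowledge, neither the exact exponent for a general link nor the limiting error was known. For small $K$, our rates have the form of the aggregation rates of Tsybakov (2003), and our upper bound uses Maurey's sampling argument, as in Bellec (2019).

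**Compression and channel simulation.** Wyner (1975) and Cuff (2013) determine the rates needed to simulate many independent uses of a channel. Here only one label is simulated, and it depends on all coordinates. Kipnis and Reeves (2021) show that a random spherical code acts like additive Gaussian noise, which is close to our construction in the isotropic case. Our lower bounds require a converse for every code. Derpich et al. (2008) compute the Gaussian rate-distortion function for errors uncorrelated with the source, and their formula reappears in Corollary 3.1.

Our converse uses two known ideas. The first is that a little extra information removes posterior correlations (Montanari, 2008; Eldan, 2020). The second is that random projections are conditionally Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984; Reeves, 2017). Stefanski (1989) observed that the logistic function of a normal mean has no unbiased estimator. Theorem 3.3(b) rests on a sharp quantitative version of this fact for estimators with values in $[0,1]$.

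### 1.2 Contribution

- **A sharp threshold.** For every link and population in our setting, we identify the exact exponent of the number of canonical models that PPFL1 needs. The link enters through a single number (Theorem 3.1).
- **Exact errors.** For isotropic Gaussian effects, we compute the limiting errors of PPFL1 and clustered FL at every exponential rate. This gives a closed form for probit and the sharp decay constant $4\pi^2$ for logit (Theorems 3.2 and 3.3).
- **Small dictionaries.** For all $d$ and $K$, we determine up to constants what each architecture gains over a single global model (Theorem 3.4).

## 2 Canonical Models for a Mixed-Effects Population

### 2.1 Formulation

Logarithms are natural. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal N(0,I_d))$.

**Assumption 2.1 (Responses).** The feature vector $x\sim\mathcal N(0,I_d)$ is independent of everything else. A client with coefficient $b$ has $\mathbb P(y=1\mid x)=f_b(x):=\mu(x^\top b)$, where $\mu$ is a $C^1$ distribution function with $0<\mu'\le\Lambda$.

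**Assumption 2.2 (Population).** We have $b=(\xi_1,\dots,\xi_d)/\sqrt d$, where the pairs $\zeta_j=(a_j,\xi_j)$ are independent copies of $\zeta=(a,\xi)\sim P$ and $s^2:=\mathbb E\xi^2\in(0,\infty)$. The attribute $a$ lies in a closed subset of a Euclidean space. The conditional law $P_a$ of $\xi$ given $a$ is weakly continuous in $a$.

The attributes $\mathbf a=(a_1,\dots,a_d)$ describe the population and are common to all clients. Each client then draws its own $\xi_j\sim P_{a_j}$. Two cases are of particular interest.

- The *Gaussian GLMM* has $a=(\nu,\sigma^2)$ and $P_a=\mathcal N(\nu,\sigma^2)$, with $\sigma>0$ almost surely. Its fixed effect is $(\nu_j)/\sqrt d$, and its random-effect covariance is $\operatorname{diag}(\sigma_j^2)/d$.
- The *isotropic model* has $b\sim\mathcal N(0,s^2I_d/d)$.

A PPFL1 scheme consists of measurable canonical models $q_k(\mathbf a,x)\in[0,1]$ and memberships $c(\mathbf a,b)\in\Delta^K$. Define
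$$
\mathcal E_1(d,K)=\inf_{q,c}\ \mathbb E\Big(f_b(x)-\sum_{k=1}^Kc_kq_k\Big)^2. \tag{1}
$$
This is the least excess squared loss for a new client from the population. Since (1) optimizes over everything, its lower bounds hold for any training algorithm, sample size, and Laplacian penalty. We use three variants:

- $\mathcal E_1^{\rm glm}$ restricts the canonical models to $q_k=\mu(x^\top\theta_k+\beta_k)$;
- $\mathcal E_0$ restricts $c$ to the vertices of $\Delta^K$, which is clustered FL;
- $\mathcal E_2$ uses the PPFL2 prediction $\mu(\sum_kc_k(x^\top\theta_k+\beta_k))$.

Clearly $\mathcal E_1\le\min\{\mathcal E_1^{\rm glm},\mathcal E_0\}$. Taking larger and larger simplices gives $\mathcal E_2(d,d+1)=0$.

**Remark 2.1.** The constraint $c\ge0$, imposed in PPFL for interpretability, is essential below. The Hermite expansion of $f_b$ truncated at degree $n$ has mean squared error at most $\Lambda^2s^2/(n+1)$. Approximate a basis of these polynomials by bounded functions and rescale them to $[0,1]$. Signed memberships summing to one then approach this error with $\binom{d+n}{n}+1$ canonical models, which is polynomial in $d$.

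### 2.2 Two Quantities

Throughout, $T\sim\mathcal N(0,s^2)$ and $Z\sim\mathcal N(0,1)$ are independent. Let $\mathcal H$ be the set of measurable $h:\mathbb R\to[0,1]$, and let $\mathsf P_vh(t)=\mathbb E\,h(t+\sqrt vZ)$ be the heat semigroup. The first quantity depends only on the link:
$$
v_*=\sup\{v\ge0:\ \mu=\mathsf P_vh\text{ for some }h\in\mathcal H\}.
$$
For $v>0$ and $h\in\mathcal H$, the function $\mathsf P_vh$ is entire, and for real $t,u$,
$$
|(\mathsf P_vh)'(t)|\le(2\pi v)^{-1/2},\qquad |\mathsf P_vh(t+iu)|\le e^{u^2/(2v)}. \tag{2}
$$
Hence $v_*$ is finite. It is attained, by weak-* compactness of $\mathcal H$.

For probit, $\Phi=\mathsf P_1\mathbf 1_{[0,\infty)}$ and $\Phi'(0)=(2\pi)^{-1/2}$, so $v_*=1$. For logit, $\mu(t)=(1+e^{-t})^{-1}$ has a pole at $i\pi$, so $v_*=0$.

The second quantity depends only on the population. It is the rate-distortion function under an unbiasedness constraint:
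$$
\mathcal R(v)=\inf\big\{I(\xi;W\mid a):\ \mathbb E[W\mid a,\xi]=\xi,\ \ \mathbb E(W-\xi)^2\le v\big\}.
$$
In particular, $\mathcal R(0)$ is the Shannon entropy $H(\xi\mid a)$, which is infinite for continuous effects.

## 3 The Number of Canonical Models

In Sections 3.1 and 3.2, $d\to\infty$ and $d^{-1}\log K\to R\in[0,\infty)$. All proofs are in Section O1.

### 3.1 Sharp Threshold

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, let $R_*=\mathcal R(v_*)$. Then*
$$
\lim\mathcal E_1=0\quad\text{if }R>R_*,\qquad\qquad \liminf\mathcal E_1>0\quad\text{if }R<R_*.
$$
*The same holds for $\mathcal E_1^{\rm glm}$ if $\mu=\mathsf P_{v_*}h$ for a distribution function $h$, as is the case for probit and logit. For $\mathcal E_0$, it holds with $\mathcal R(0)$ in place of $R_*$.*

The construction lets the membership vector represent a noisy but unbiased copy $w$ of $b$. The error $x^\top(w-b)$ is nearly Gaussian, so averaging the sharper predictions $h(x^\top w)$ reproduces $\mathsf P_vh(x^\top b)$. The main work is to show that no other canonical models do better.

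**Corollary 3.1.** *In the Gaussian GLMM, the logit link has $R_*=\infty$. The probit link has*
$$
R_*=\tfrac12\,\mathbb E\log\Big(1+\frac{\sigma^2}{n(\sigma)}\Big),\qquad n(\sigma)=\tfrac12\big(\sqrt{\sigma^4+\alpha\sigma^2}-\sigma^2\big),
$$
*where $\alpha>0$ solves $\mathbb E\,n(\sigma)=1$. If $\sigma$ is constant, the threshold is $K=(1+\sigma^2)^{d/2+o(d)}$, whatever the fixed effect.*

**Remark 3.1.** For logit, soft memberships have the same threshold as hard clustering. For example, with uniform effects $\xi=\pm s$ there are $2^d$ types of client, and PPFL1 needs $2^{d-o(d)}$ canonical models.

**Remark 3.2.** Di et al. (2023, Section O5.8) suggest that PPFL1 is preferable under high heterogeneity, based on data built from a few groups. When heterogeneity is spread over many directions, Corollary 3.1 gives the opposite comparison. The exponent for PPFL1 with probit grows with $\sigma$, while $d+1$ models always suffice for PPFL2.

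### 3.2 Exact Error at Every Rate

**Theorem 3.2.** *In the isotropic model, let $R>0$ and $v=s^2/(e^{2R}-1)$. Then*
$$
\mathcal E_1\to D_1(v):=\min_{h\in\mathcal H}\mathbb E\big(\mu(T)-\mathsf P_vh(T)\big)^2,\qquad
\mathcal E_0\to D_0(v):=\min_{h\in\mathcal H}\mathbb E\big(\mu(T)-h(T+\sqrt vZ)\big)^2 .
$$

Both methods thus estimate $\mu(T)$ from one observation with noise variance $v$. Clustering pays the full mean squared error, whereas PPFL1 pays only the squared bias.

**Theorem 3.3.** *In the setting of Theorem 3.2, the following hold.*

*(a) For probit, put $\rho=\sqrt{1-e^{-2R}}$ and $\rho_*=s/\sqrt{1+s^2}$. If $\rho\le\rho_*$, then*
$$
\lim\mathcal E_1=\lim\mathcal E_1^{\rm glm}=\frac{\arcsin(\rho_*^2)+\arcsin(\rho^2)-2\arcsin(\rho\rho_*)}{2\pi}.
$$

*(b) For logit, there is $c_s>0$ such that, as $v\to0$,*
$$
c_s\,e^{-4\pi^2/v}\le\lim_d\mathcal E_1\le\limsup_d\mathcal E_1^{\rm glm}\le e^{-(4\pi^2-o(1))/v}.
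$$

*(c) For every link, $D_0(v)\sim s^2\,\mathbb E[\mu'(T)^2]\,e^{-2R}$ as $R\to\infty$.*

Inverting these relations gives Table 1.

**Table 1.** Canonical models needed for error $\varepsilon$ in the isotropic model, with $d\to\infty$ first and then $\varepsilon\to0$.

| Method | Number of canonical models |
|---|---|
| Clustered FL | $\big[(1+o(1))\,s^2\,\mathbb E[\mu'(T)^2]/\varepsilon\big]^{d/2}$ |
| PPFL1, logit | $\big[(1+o(1))\,\frac{s^2}{4\pi^2}\log\frac1\varepsilon\big]^{d/2}$ |
| PPFL1, probit | $\big[1+s^2+o(1)\big]^{d/2}$ |
| PPFL2 | at most $d+1$ |

### 3.3 Few Canonical Models

Practical dictionaries are far smaller than these thresholds. In the isotropic model with a symmetric link, the best global prediction is $1/2$. Define the *gain from personalization* as $\Gamma_i=\mathbb E\|f_b-\tfrac12\|^2-\mathcal E_i(d,K)$.

**Theorem 3.4.** *In the isotropic model with $\mu(-t)=1-\mu(t)$, for all $d,K\ge2$,*
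$$
\Gamma_0\asymp\min\Big\{1,\frac{\log K}{d}\Big\},\qquad
\Gamma_1\asymp\min\Big\{1,\frac Kd,\sqrt{\frac{\log(2+K/\sqrt d)}{d}}\Big\},\qquad
\Gamma_2\asymp\min\Big\{1,\frac Kd\Big\}.
$$
*The constants depend only on $\mu$ and $s$. All three orders are attained with GLM canonical models.*

Up to $K\asymp\sqrt d$, the two PPFL architectures gain comparable amounts. At $K=d$, PPFL2 obtains a constant gain, while PPFL1 obtains only $\sqrt{\log d/d}$ in order.

## 4 Conclusion

For a mixed-effects population, the place where the membership vector enters decides whether the required dictionary is linear or at least exponential in the dimension. When predictions are mixed, the exponent is set by how much Gaussian noise the link can absorb.

The results have several limitations. They concern representation for a new client, and do not address sample or optimization complexity. They assume Gaussian features and conditionally independent coordinates of $b$, so they do not cover populations with a few latent groups. Table 1 takes $d\to\infty$ first. Finally, we measure the error in predicted probabilities. By Pinsker's inequality, the lower bounds on the error extend to excess cross-entropy, but they do not by themselves bound classification accuracy.

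## O1 Proof of Theorems

### O1.1 Two Lemmas

We first establish a construction and a matching converse. In both, $d^{-1}\log K\to R$. The construction is a soft-covering, or importance-sampling, argument (Wyner, 1975; Cuff, 2013; Chatterjee and Diaconis, 2018).

**Lemma O1.** *Suppose $\mathbb E[W\mid\zeta]=\xi$, $\mathbb E(W-\xi)^2=v<\infty$, and $I(\xi;W\mid a)<R$. For every $h\in\mathcal H$,*
$$
\limsup\mathcal E_1\le\mathbb E(\mu(T)-\mathsf P_vh(T))^2,\qquad
\limsup\mathcal E_0\le\mathbb E(\mu(T)-h(T+\sqrt vZ))^2 .
$$
*If $h$ is a distribution function, the first bound also holds for $\mathcal E_1^{\rm glm}$.*

*Proof.* Both right-hand sides are continuous in $h\in L^2(\mathcal N(0,s^2+v))$, so we may take $h$ continuous. We may also randomize the scheme, since some value of the random seed does at least as well as the average.

Pass each $\zeta_j$ independently through the channel defining $W$, and divide by $\sqrt d$ to obtain $w\in\mathbb R^d$. Let $w'$ be a conditionally independent copy. Unbiasedness gives $\mathbb E\xi W=\mathbb EWW'=s^2$ and $\mathbb EW^2=s^2+v$. By the law of large numbers for the Gram matrix of $(b,w,w')$,
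$$
(x^\top b,\ x^\top w,\ x^\top w')\Rightarrow(T,\ T+\sqrt vZ,\ T+\sqrt vZ'),
$$
where $Z'$ is an independent copy of $Z$. Put $\bar h=\mathbb E[h(x^\top w)\mid\mathbf a,b,x]$. Then
$$
\mathbb E(f_b-\bar h)^2=\mathbb E\big[(f_b-h(x^\top w))(f_b-h(x^\top w'))\big]\to\mathbb E(\mu(T)-\mathsf P_vh(T))^2. \tag{O1}
$$

Let $L(b,w)$ be the density of the law of $w$ given $(\mathbf a,b)$ with respect to its law given $\mathbf a$. The law of large numbers gives $d^{-1}\log L(b,w)\to I(\xi;W\mid a)$ in probability. Hence $\mathbb P(L(b,w)>K/d)\to0$.

Given $\mathbf a$, draw $w_1,\dots,w_K$ from the law of $w$, independently of each other and of $b$. Set
$$
L_k=L(b,w_k)\mathbf 1\{L(b,w_k)\le K/d\},\qquad c_k=L_k\Big/\sum_{l}L_l,
$$
with $c$ arbitrary if the sum is zero.

Let $\varphi(b,w,x)\in[0,1]$. Given $(\mathbf a,b,x)$, the average $K^{-1}\sum_kL_k\varphi(b,w_k,x)$ has variance at most $1/d$. Its mean is within $\mathbb P(L(b,w)>K/d\mid\mathbf a,b)$ of $\mathbb E[\varphi(b,w,x)\mid\mathbf a,b,x]$. Applying this to $\varphi$ and to $1$ gives
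$$
\sum_kc_k\varphi(b,w_k,x)-\mathbb E[\varphi(b,w,x)\mid\mathbf a,b,x]\to0
$$
in probability, and in $L^2$ by boundedness.

Take $q_k=h(x^\top w_k)$. The choice $\varphi=h(x^\top w)$ and (O1) prove the first bound. For the second, select the vertex $k$ with probability $c_k$ and use $\varphi=(f_b(x)-h(x^\top w))^2$.

If $h$ is a distribution function, append to $w$ and to each $w_k$ an independent threshold $\beta$ with that distribution, and use $\varphi=\mathbf 1\{x^\top w\ge\beta\}$. Its conditional mean is again $\bar h$. The resulting canonical models are the almost sure limits of the GLMs $\mu(A(x^\top w_k-\beta_k))$ as $A\to\infty$. $\square$

The converse needs some notation.

*Information.* For a law $Q$ of $(a,\xi,M)$, with $M$ Euclidean, let $Q^0$ have the same $(a,M)$-marginal and draw $\xi$ from $P_a$. Put $\mathcal I(Q)=\mathrm{KL}(Q\|Q^0)$. This equals $I(\xi;M\mid a)$ when the $\zeta$-marginal of $Q$ is $P$. By Assumption 2.2, $Q\mapsto Q^0$ is weakly continuous. Relative entropy is jointly weakly lower semicontinuous, so $\mathcal I$ is weakly lower semicontinuous.

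*Test statistics.* Apply Gram–Schmidt in $L^2(P)$ to $\xi$, followed by a dense sequence of bounded continuous functions. This yields an orthonormal basis $\phi_1=\xi/s,\phi_2,\dots$ of continuous functions with $|\phi_i|\le C_i(1+|\xi|)$. Fix $J$ and write $\phi=(\phi_1,\dots,\phi_J)^\top$. Let $B\in\mathbb R^{d\times J}$ have rows $\phi(\zeta_j)^\top/\sqrt d$. Then $B^\top B\to I$ in $L^1$, and $x^\top b=s(B^\top x)_1$.

*Overlaps.* Let
$$
\mathcal O_J=\big\{\mathbb E\,MM^\top:\ \zeta\sim P,\ \ \mathbb E[\phi(\zeta)\mid M]=M,\ \ I(\xi;M\mid a)\le R\big\}.
$$
Every $r\in\mathcal O_J$ satisfies $0\preceq r\preceq I$. For $0\preceq r\preceq I$, write $\mathbf Z=Y_r+Y_r'$ with independent $Y_r\sim\mathcal N(0,r)$ and $Y_r'\sim\mathcal N(0,I-r)$. For bounded continuous $\psi:\mathbb R^J\to\mathbb R$ and convex $F:\mathbb R\to\mathbb R$, define
$$
\Psi(r)=\mathbb E\,F\big(\mathbb E[\psi(\mathbf Z)\mid Y_r]\big).
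$$
By Jensen's inequality, $\Psi$ is nondecreasing in the semidefinite order.

**Lemma O2.** *Let $k\in[K]$ be any random index such that $(\mathbf a,b,k)$ is independent of $x$. Then*
$$
\limsup_d\ \mathbb E\,F\big(\mathbb E[\psi(B^\top x)\mid\mathbf a,k,x]\big)\le\sup_{r\in\mathcal O_J}\Psi(r).
$$

*Proof.* **Step 1: refine the index.** Regard $B$ as a vector in $\mathbb R^{dJ}$, so that $\mathbb E|B|^2=J$. Start with $\omega_0=(\mathbf a,k)$. Let $\lambda_i$ be the largest eigenvalue of $\operatorname{Cov}(B\mid\omega_i)$, with a measurably chosen unit eigenvector $u_i$. Set $\omega_{i+1}=(\omega_i,\lfloor d\,u_i^\top B\rfloor)$.

The conditional variance along $u_i$ drops to at most $d^{-2}$. In the orthogonal directions it does not increase on average. Therefore
$$
\mathbb E\operatorname{tr}\operatorname{Cov}(B\mid\omega_{i+1})\le\mathbb E\operatorname{tr}\operatorname{Cov}(B\mid\omega_i)-\mathbb E\lambda_i+d^{-2}.
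$$
With $n=\lceil\sqrt d\rceil$, some $i<n$ has $\mathbb E\lambda_i\le J/n+d^{-2}$. Put $\omega=\omega_i$ and $\lambda=\lambda_i$.

Given $\mathbf a$, the variable $\omega$ is discrete. Let $p(\omega)$ be the conditional probability of its observed value. On the event $|B|\le d$, it takes at most $K'=K(2d^2+1)^n$ values. Hence
$$
\mathbb P\big(p(\omega)<1/(dK')\big)\le1/d+J/d^2,\qquad \log(dK')=Rd+o(d).
$$

**Step 2: fix a typical outcome.** Let $V(\omega)=\mathbb E_xF(\mathbb E[\psi(B^\top x)\mid\omega,x])$. By Jensen's inequality, it suffices to bound $\limsup\mathbb EV$.

Let $\hat P$ be the empirical law of $\zeta_1,\dots,\zeta_d$, and let $d_{\rm BL}$ be the bounded Lipschitz distance. The quantity
$$
\delta(\omega)=\lambda+\mathbb E\Big[d_{\rm BL}(\hat P,P)+\big||b|^2-s^2\big|+|B^\top B-I|\ \Big|\ \omega\Big]
$$
has mean tending to zero. Since $V$ is uniformly bounded, we can choose outcomes $\omega^d$ with
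$$
\delta(\omega^d)\to0,\qquad \log\frac1{p(\omega^d)}\le Rd+o(d),\qquad V(\omega^d)\ge\mathbb EV-o(1).
$$
Pass to a subsequence attaining $\limsup\mathbb EV$. From now on, condition on $\omega=\omega^d$, and let $m$ be the conditional mean of $B$.

**Step 3: identify the overlap.** Let $M_j$ be the conditional mean of $\phi(\zeta_j)$. Let $Q_d$ be the law of $(a_j,\xi_j,M_j)$ for a uniform index $j\in[d]$.

The conditional law of $(\xi_j)_j$ has density at most $1/p(\omega^d)$ with respect to $\bigotimes_jP_{a_j}$. Data processing and superadditivity of relative entropy against a product measure give
$$
\mathcal I(Q_d)\le\frac1d\sum_j\mathrm{KL}\big(\operatorname{law}(\xi_j\mid\omega^d)\,\|\,P_{a_j}\big)\le\frac1d\log\frac1{p(\omega^d)}\le R+o(1).
$$
Because $\delta(\omega^d)\to0$, the $\zeta$-marginal of $Q_d$ converges weakly to $P$, and $\mathbb E_{Q_d}\xi^2\to s^2$. Thus $|\phi(\zeta)|^2$ is uniformly integrable under $(Q_d)$. So is $|M|^2$, since $M=\mathbb E_{Q_d}[\phi(\zeta)\mid M]$.

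Along a further subsequence, $Q_d\Rightarrow Q$. The identity $M=\mathbb E[\phi(\zeta)\mid M]$ passes to the limit, and $\mathcal I(Q)\le R$. Consequently,
$$
m^\top m=\mathbb E_{Q_d}MM^\top\to r:=\mathbb E_QMM^\top\in\mathcal O_J.
$$

**Step 4: pass to the Gaussian limit.** Let $B'$ be a conditionally independent copy of $B$. Each entry of $(B-m)^\top m$ and of $(B-m)^\top B'$ has second moment at most $\lambda\,\mathbb E[|B|^2\mid\omega^d]\to0$. Also $B^\top B\to I$ in probability. The Gram matrix of $(m,B,B')$ therefore converges in probability, and
$$
(m^\top x,\ B^\top x,\ B'^\top x)\Rightarrow(Y_r,\ Y_r+Y_r',\ Y_r+Y_r''),
$$
where $Y''_r$ is an independent copy of $Y'_r$. With $\bar\psi(z)=\mathbb E\psi(z+Y_r')$, it follows that
$$
\mathbb E_x\big(\mathbb E_B\psi(B^\top x)-\bar\psi(m^\top x)\big)^2
=\mathbb E\big[(\psi(B^\top x)-\bar\psi(m^\top x))(\psi(B'^\top x)-\bar\psi(m^\top x))\big]\to0 .
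$$
Hence $V(\omega^d)\to\mathbb EF(\bar\psi(Y_r))=\Psi(r)$. $\square$

We record two consequences. Write $\Psi_+$ for $\Psi$ with $F(t)=t_+$. Given a PPFL1 scheme with prediction $\hat y$, draw $k$ from $c(\mathbf a,b)$. Since $q_k\in[0,1]$ is a function of $(\mathbf a,k,x)$,
$$
\limsup\mathbb E[\hat y\,\psi(B^\top x)]=\limsup\mathbb E[q_k\,\psi(B^\top x)]\le\sup_{r\in\mathcal O_J}\Psi_+(r). \tag{O2}
$$
If $r\succ0$, then $(\mathbf Z,Y_r)$ has the law of $(\mathbf Z,r(\mathbf Z+N))$ for an independent $N\sim\mathcal N(0,r^{-1}-I)$. With $\gamma$ the standard Gaussian density on $\mathbb R^J$, this gives
$$
\Psi_+(r)=\sup_{0\le h\le1}\mathbb E[\psi(\mathbf Z)h(\mathbf Z+N)]=\int\big(\mathbb E[(\psi\gamma)(z-N)]\big)_+\,dz. \tag{O3}
$$

A clustered scheme has error at least $\mathbb Ef_b^2-\mathbb E(\mathbb E[f_b\mid\mathbf a,k,x])^2$. Let $\hat\mu_j$ be the coefficients of $\mu(s\,\cdot)$ in the orthonormal Hermite basis. Lemma O2 with $J=1$ and $F(t)=t^2$ gives
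$$
\liminf\mathcal E_0\ge\inf_{r\in\mathcal O_1}\mathbb E\operatorname{Var}\big(\mu(s\mathbf Z)\mid Y_r\big)=\inf_{r\in\mathcal O_1}\sum_{j\ge1}\hat\mu_j^2(1-r^j). \tag{O4}
$$

### O1.2 Proof of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* If $R>\mathcal R(v_*)$, there is an unbiased channel with error $v\le v_*$ and information less than $R$. Write $\mu=\mathsf P_{v_*}h$ and apply Lemma O1 to $\mathsf P_{v_*-v}h$, which is a distribution function whenever $h$ is. For $\mathcal E_0$, apply the lemma with $W=\xi$ and $h=\mu$.

Conversely, suppose that $\mathcal E_1\to0$ along a subsequence. We show that $\mathcal R(v_*)\le R$. Since $B^\top x\Rightarrow\mathbf Z$, (O2) implies, for every $J$ and $\psi$,
$$
\mathbb E[\mu(s\mathbf Z_1)\psi(\mathbf Z)]\le\sup_{r\in\mathcal O_J}\Psi_+(r). \tag{O5}
$$

**Step 1: the link must absorb the noise.** Fix $J$ and $\epsilon\in(0,1)$. Put
$$
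r_\epsilon=(1-\epsilon)r+\epsilon I\succeq r,\qquad v=\inf_{r\in\mathcal O_J}s^2\big((r_\epsilon^{-1})_{11}-1\big)\ge0 .
$$
We claim that $v\le v_*$, and may assume $v>0$.

Let $\varphi\in C_c(\mathbb R)$. Let $\chi$ be a smooth, compactly supported probability density on $\mathbb R^{J-1}$, and put $\chi_A=A^{-(J-1)}\chi(\cdot/A)$. In (O5), take
$$
\psi(z)=s\,\varphi(sz_1)\,\chi_A(z_2,\dots,z_J)/\gamma(z),
$$
omitting $\chi_A$ if $J=1$. The left-hand side equals $\int\varphi\mu$.

For the right-hand side, use $\Psi_+(r)\le\Psi_+(r_\epsilon)$ and (O3), with $N\sim\mathcal N(0,r_\epsilon^{-1}-I)$. Translating $\chi_A$ by $u$ changes it by at most $\|\nabla\chi\|_{L^1}|u|/A$ in $L^1$. Moreover, $\mathbb E|N|\le\sqrt{J/\epsilon}$. Hence
$$
\Psi_+(r)\le\int\big(\mathbb E\varphi(t-sN_1)\big)_+dt+\|\varphi\|_{L^1}\|\nabla\chi\|_{L^1}\frac{\sqrt{J/\epsilon}}{A}.
$$
The variance of $sN_1$ is at least $v$. By Jensen's inequality, the integral is at most $\int(\mathsf P_v\varphi)_+$. Letting $A\to\infty$, we obtain
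$$
\int\varphi\,\mu\le\int(\mathsf P_v\varphi)_+=\sup_{h\in\mathcal H}\int\varphi\,\mathsf P_vh .
$$
By density, this holds for all $\varphi\in L^1(\mathbb R)$. The set $\mathsf P_v\mathcal H$ is convex and weak-* compact in $L^\infty(\mathbb R)$. The Hahn–Banach theorem therefore gives $\mu\in\mathsf P_v\mathcal H$, which proves the claim.

**Step 2: extract an unbiased channel.** By Step 1, there is $r=\mathbb EMM^\top\in\mathcal O_J$ such that $\ell=r_\epsilon^{-1}e_1$ satisfies
$$
s^2\ell^\top r_\epsilon\ell\le s^2+v_*+\epsilon .
$$
Put $W=s\,\ell^\top M$. Then $I(\xi;W\mid a)\le R$ and $\mathbb EW^2\le s^2+v_*+\epsilon$. Also $\mathbb E[W\phi(\zeta)]=s\,r\ell$, where
$$
|r\ell-e_1|=\epsilon|(I-r)\ell|\le\epsilon|\ell|\le\sqrt{\epsilon\,\ell^\top r_\epsilon\ell}=O(\sqrt\epsilon),
$$
uniformly in $J$.

Let $\epsilon\to0$ and let $J$ increase to the dimension of $L^2(P)$. Take a weak limit of the pairs $(\zeta,W)$. Each product $W\phi_i(\zeta)$ is uniformly integrable, because $W$ is bounded in $L^2$ and $\phi_i(\zeta)\in L^2$ has a fixed law.

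In the limit, $\mathbb E[W\phi_i(\zeta)]=s\mathbf 1\{i=1\}$ for all $i$, so $\mathbb E[W\mid\zeta]=\xi$. It follows that $\mathbb E(W-\xi)^2=\mathbb EW^2-s^2\le v_*$. Lower semicontinuity gives $I(\xi;W\mid a)\le R$. Thus $\mathcal R(v_*)\le R$. The converse for $\mathcal E_1^{\rm glm}\ge\mathcal E_1$ follows.

Finally, suppose $\liminf\mathcal E_0=0$. By (O4), $\mathcal O_1$ contains a sequence $r\to1$. The corresponding variables satisfy $\mathbb E(sM-\xi)^2=s^2(1-r)\to0$. Lower semicontinuity gives $\mathcal R(0)\le R$. $\square$

*Proof of Corollary 3.1.* For logit, $R_*=\mathcal R(0)=\infty$.

For probit, condition on $a$, and let an unbiased $W$ have conditional mean squared error $n$. The best affine estimate of $\xi$ from $W$ has error $\sigma^2n/(\sigma^2+n)$. Estimating a Gaussian of variance $\sigma^2$ with error $D$ requires information at least $\frac12\log(\sigma^2/D)$. The conditional information is therefore at least $\frac12\log(1+\sigma^2/n)$, with equality for additive Gaussian noise.

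It remains to minimize the mean of this convex decreasing function of $n$, subject to $\mathbb En\le1$. At $n=n(\sigma)$ its derivative is $-2/\alpha$, independently of $\sigma$. This proves optimality. $\square$

### O1.3 Proof of Theorem 3.2

For $v'>v$, the channel $W=\xi+\sqrt{v'}Z$ has information $\frac12\log(1+s^2/v')<R$. Apply Lemma O1 and let $v'\downarrow v$. Gaussian laws are continuous in total variation at positive variance, so both upper bounds follow.

For the lower bounds, take $J=1$. If $r=\mathbb EM^2\in\mathcal O_1$, then $\mathbb E(\xi/s-M)^2=1-r$. The Gaussian information bound just used gives $r\le\bar r:=1-e^{-2R}$. Moreover, $s^2(\bar r^{-1}-1)=v$. Thus (O4) yields
$$
\liminf\mathcal E_0\ge\sum_{j\ge1}\hat\mu_j^2(1-\bar r^j)=D_0(v). \tag{O6}
$$

The set $\mathsf P_v\mathcal H$ is convex and weakly compact in $L^2(\mathcal N(0,s^2))$. Let $q_*$ be the projection of $\mu$ onto it. The residual $e=\mu-q_*$ is bounded and continuous, and
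$$
\mathbb E[e(T)\,\mathsf P_vh(T)]\le\mathbb E[e(T)q_*(T)]\qquad\text{for all }h\in\mathcal H. \tag{O7}
$$
Apply (O2) and (O3) with $\psi=e(s\,\cdot)$. For any sequence of schemes, $\limsup\mathbb E[\hat y\,e(x^\top b)]\le\mathbb E[e(T)q_*(T)]$. Since $(f_b-\hat y)^2\ge2e(x^\top b)(f_b-\hat y)-e(x^\top b)^2$,
$$
\liminf\mathcal E_1\ge2\,\mathbb E[e(T)(\mu(T)-q_*(T))]-\mathbb Ee(T)^2=D_1(v).\qquad\square
$$

### O1.4 Proof of Theorem 3.3

**(a)** The condition $\rho\le\rho_*$ means $v\ge1$. Take $h=\mathbf 1_{[0,\infty)}$. The residual $e(t)=\Phi(t)-\Phi(t/\sqrt v)$ is odd, and nonnegative for $t\ge0$.

Given $T+\sqrt vZ=u$, the variable $T$ is Gaussian with mean a positive multiple of $u$. The conditional mean of $e(T)$ is therefore nonnegative for $u\ge0$ and nonpositive for $u\le0$. So (O7) holds with $q_*=\mathsf P_vh$, and $h$ is optimal.

Since $h$ is a distribution function, Lemma O1 gives the same limit for $\mathcal E_1^{\rm glm}$. The formula follows from the Gaussian orthant probability
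$$
\mathbb E\big[\Phi(T/\sqrt{v_1})\Phi(T/\sqrt{v_2})\big]=\frac14+\frac1{2\pi}\arcsin\frac{s^2}{\sqrt{(s^2+v_1)(s^2+v_2)}} .
$$

**(b) Lower bound.** Let $q=\mathsf P_vh$, and let $p$ be the density of $T$, extended to an entire function. For $\tau>0$, move the contour of the integral below to $\operatorname{Im}t=2\pi$. It crosses only the pole of $\mu$ at $i\pi$, which has residue $1$. On the new line, $|\mu|\le1$, and $|q|\le e^{2\pi^2/v}$ by (2). Thus
$$
\Big|\int_{\mathbb R}(\mu-q)(t)\,p(t)\,e^{i\tau t}dt\Big|\ge2\pi\,p(i\pi)\,e^{-\pi\tau}-2e^{2\pi^2/v+2\pi^2/s^2-2\pi\tau}.
$$
Choose $\tau=2\pi/v+C$, with $C$ large in terms of $s$. The right-hand side is then at least $c\,e^{-2\pi^2/v}$. The left-hand side is at most $(\mathbb E(\mu(T)-q(T))^2)^{1/2}$.

**Upper bound.** By Lemma O1, applied with $v'\downarrow v$ as in Section O1.3, it suffices to construct a distribution function $h$ with the stated error. We use the fact that the logistic law is a Gaussian scale mixture (Andrews and Mallows, 1974). Explicitly, let $U=\sum_{j\ge1}2E_j/j^2$ with independent standard exponentials $E_j$. Then
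$$
\mathbb Ee^{-U\tau^2/2}=\prod_{j\ge1}(1+\tau^2/j^2)^{-1}=\frac{\pi\tau}{\sinh\pi\tau},
$$
which is the logistic characteristic function. Hence $\mu(t)=\mathbb E\Phi(t/\sqrt U)$.

Fix $\delta\in(0,1)$. Put $\Xi=(2\pi-\delta)/v$ and $\eta(\tau)=\mathbb E[e^{-U\tau^2/2};U\le v]$. Define
$$
h_0(t)=\mathbb E\big[\Phi(t/\sqrt{U-v});\,U>v\big],\qquad
h_1(t)=\frac{\eta(0)}2+\frac1\pi\int_0^\Xi\eta(\tau)e^{v\tau^2/2}\,\frac{\sin\tau t}{\tau}\,d\tau .
$$
Fourier inversion gives
$$
|\mu(t)-\mathsf P_v(h_0+h_1)(t)|=\Big|\frac1\pi\int_\Xi^\infty\eta(\tau)\frac{\sin\tau t}\tau\,d\tau\Big|\le\int_\Xi^\infty\frac{d\tau}{\sinh\pi\tau}\le Ce^{-\pi\Xi}. \tag{O8}
$$

It remains to turn $h_0+h_1$ into a distribution function. The function $\eta(\tau)e^{v\tau^2/2}=\mathbb E[e^{(v-U)\tau^2/2};U\le v]$ is increasing for $\tau\ge0$. On $[0,\Xi]$ it is therefore at most
$$
e^{v\Xi^2/2}\,\frac{\pi\Xi}{\sinh\pi\Xi}\le C\,\Xi\,e^{-\delta\Xi/2}.
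$$
So for some $c=c(\delta)>0$ and all small $v$,
$$
|h_1'(t)|\le e^{-c/v},\qquad|h_1(t)|\le(1+|t|)e^{-c/v}.
$$

Let $L=v^{-2/3}$. For small $v$,
$$
\mathbb P(L\le U\le2L)\ge\mathbb P(L\le2E_1\le3L/2)\,\mathbb P(U-2E_1\le L/2)\ge e^{-L}.
$$
Restricting the expectation defining $h_0'$ to this event gives $h_0'\ge e^{-3L}$ on $[-L-1,L+1]$. Since $0\le h_0\le1$, it follows that $e^{-3L}\le h_0\le1-e^{-3L}$ on $[-L,L]$.

Now $L=o(1/v)$, so $h_0+h_1$ is increasing on $[-L,L]$ and takes values in $(0,1)$ there. Extend it from this interval to a distribution function $h$. With $Y=T+\sqrt vZ$, Jensen's inequality gives
$$
\mathbb E\big(\mathsf P_v(h-h_0-h_1)(T)\big)^2\le\mathbb E\big[(2+|Y|)^2;|Y|>L\big]\le e^{-c'v^{-4/3}} .
$$
Together with (O8), the error of $h$ is at most $Ce^{-2\pi(2\pi-\delta)/v}$ for small $v$. Let $\delta\to0$.

**(c)** As $\bar r\uparrow1$, we have $(1-\bar r^j)/(1-\bar r)\uparrow j$. Also $\sum_jj\hat\mu_j^2=s^2\mathbb E[\mu'(T)^2]$. The claim follows from (O6) and monotone convergence. $\square$

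### O1.5 Proof of Theorem 3.4

Write $\bar f_b=f_b-\frac12$ and $\kappa=\Lambda^2s^2/d$. A client using the prediction $\frac12+u$ gains $2\langle\bar f_b,u\rangle-\|u\|^2$, which is at most $1/4$.

**Upper bounds.** For fixed $u$, the map $b\mapsto\langle\bar f_b,u\rangle$ is odd and $\Lambda\|u\|$-Lipschitz. Gaussian concentration gives
$$
\mathbb E\exp\big(t\langle\bar f_b,u\rangle\big)\le\exp\big(t^2\kappa\|u\|^2/2\big).
$$
Taking $t=1/\kappa$ and using Jensen's inequality, we obtain for any $N$ fixed functions
$$
\mathbb E\max_{i\le N}\big(2\langle\bar f_b,u_i\rangle-\|u_i\|^2\big)\le2\kappa\log N. \tag{O9}
$$
This bounds $\Gamma_0$.

For PPFL1, the gain is at most the squared norm of the projection of $\bar f_b$ onto the span of the $q_k-\frac12$. Each coordinate of this projection has second moment at most $\kappa$, so $\Gamma_1\le\kappa K$.

Next, replace a mixture by the average of $n$ models drawn independently from $c$. This increases the expected error by at most $1/(4n)$. There are at most $(e(1+K/n))^n$ such averages, so (O9) gives
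$$
\Gamma_1\le2\kappa n\log\big(e(1+K/n)\big)+\frac1{4n}.
$$
Let $l=\log(2+K/\sqrt d)$. If $l\le d$, the choice $n=\lceil\sqrt{d/l}\,\rceil$ yields $\Gamma_1\lesssim\sqrt{l/d}$. If $l>d$, this bound is trivial.

A PPFL2 prediction depends on $x$ only through $\Pi x$, where $\Pi$ projects onto the span of the $\theta_k$. Its gain is at most $\|\mathbb E_x[\bar f_b\mid\Pi x]\|^2$. This conditional mean is an odd $\Lambda$-Lipschitz function of $x^\top\Pi b$. Hence $\Gamma_2\le\Lambda^2\mathbb E|\Pi b|^2\le\kappa K$.

**Lower bounds.** Gaussian interpolation gives
$$
\langle\bar f_b,\bar f_w\rangle=\int_0^{b^\top w}\mathbb E[\mu'(X_r)\mu'(X_r')]\,dr,
$$
where $(X_r,X'_r)$ is centered Gaussian with variances $|b|^2,|w|^2$ and covariance $r$. For fixed norms, this is an odd, increasing, $\Lambda^2$-Lipschitz function of $b^\top w$. Since $\mu'$ is continuous and positive, there is $c_0\in(0,\Lambda^2]$ such that
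$$
\langle\bar f_b,\bar f_w\rangle\ge c_0\,b^\top w\qquad\text{if }b^\top w\ge0\text{ and }|b|,|w|\le\max\{1,2s\}.
$$
From $\mathbb E|b|^4\le3s^4$ we also get $\mathbb E[|b|^2;|b|\le2s]\ge s^2/4$ and $\mathbb E[|b|;|b|\le2s]\ge s/8$.

For PPFL2, let $\Pi$ be a projection of rank $\min\{K-1,d\}$. Choose a simplex in its range that contains the ball of radius $2s$ in that range. Clients with $|b|\le2s$ use the parameter $(c_0/\Lambda^2)\Pi b$, and gain at least $(c_0^2/\Lambda^2)|\Pi b|^2$. The others use $0$. Rotational invariance gives $\Gamma_2\gtrsim\min\{1,K/d\}$.

For PPFL1, let $2nN\le K$ and $t\in(0,1]$. Form $n$ independent groups, each consisting of $N$ independent uniform unit vectors and their negatives. Use the canonical model $f_{t\theta}$ for each of these vectors $\theta$. A client puts weight $1/n$ on the vector in each group that is best aligned with $b$.

Let $\alpha\ge0$ be the cosine between $b$ and a selected vector. Then
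$$
\varrho:=\mathbb E\alpha\gtrsim\min\big\{1,\sqrt{\log(2N)/d}\big\}.
$$
To see this, represent the unit vectors as normalized standard Gaussians, and pick the one whose coordinate along $b$ is largest in absolute value. With probability at least $1/2$, that absolute value is at least a constant times $\sqrt{\log(2N)}$. Independently, with probability at least $1/2$, its remaining squared norm is at most $2d$.

For selected vectors $\theta,\theta'$ from different groups, $\theta^\top\theta'-\alpha\alpha'$ is symmetric given $(\alpha,\alpha')$. Oddness and the Lipschitz bound then give $\mathbb E\langle\bar f_{t\theta},\bar f_{t\theta'}\rangle\le\Lambda^2t^2\varrho^2$. Since $\alpha$ is independent of $|b|$, the expected gain is at least
$$
\tfrac14c_0s\,t\varrho-\Lambda^2t^2(1/n+\varrho^2).
$$
Optimizing over $t\in(0,1]$ gives a gain of order at least $\min\{\varrho,n\varrho^2\}$.

Take $N=\lfloor K/(2n)\rfloor$. The choice $n=1$ is a clustered scheme and proves the bound for $\Gamma_0$. The choice $n=\min\{\lfloor K/2\rfloor,\lceil\sqrt d\rceil\}$ proves the bound for $\Gamma_1$. $\square$
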